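# The limits of maximum-likelihood estimation of bias and sensitivity in multialternative detection tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The multialternative detection (m-ADC) model separates perceptual sensitivity from choice bias. Sridharan, Steinmetz, Moore and Knudsen showed that its equations have at most one solution, whatever the noise distributions. These equations are overdetermined, so data are fitted by maximum likelihood. We determine how far uniqueness extends to such fits, for independent noise with positive continuous densities.

The log-likelihood is concave for every contingency table exactly when each noise distribution $F$ is *bi-log-concave*, meaning that $\log F$ and $\log(1-F)$ are concave. Tables without empty cells then have a unique best fit. For a common noise distribution with thin tails, such as any finite Gaussian mixture, this condition is also necessary for uniqueness across all $m$ and all real-valued tables. When it fails, two best fits can disagree about which location is more sensitive, and there can be exponentially many local maxima. If the common noise has Gaussian tails and $\log F$ is not concave, even approximate fitting is NP-hard. Finally, with five alternatives and location-specific noise, a spurious local maximum can occur for a table that the model fits exactly.

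## Author Summary

Experimenters infer sensitivity and bias by searching for the parameters that best explain a table of responses. We identify a property of the internal noise that guarantees a single peak for this search, provided that no cell of the table is empty. For Gaussian mixtures and related noise, no weaker property gives that guarantee. Our counterexamples are worst cases and need not resemble typical experiments.

## Introduction

In an m-ADC task, a stimulus appears at one of $m$ locations or, on catch trials, at none. The subject names a location or gives a NoGo response. Sridharan et al. [1,2] model this task with one sensitivity and one criterion per location.

They give two arguments that these parameters can be estimated reliably. First, numerical work suggests that the Gaussian two-alternative likelihood has a single peak. Second, they prove that exact response probabilities determine the parameters, for any $m$ and without assuming a particular noise distribution.

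The second argument leaves a gap. For $m\ge2$, a table has $m^2+m$ degrees of freedom and the model has only $2m$ parameters, so the equations typically have no exact solution. General guarantees for the best fit in related choice models assume a log-concave noise density [3–5]. Can the distribution-free theorem be extended to the best fit? If not, which assumption is needed?

We show that bi-log-concavity [6], which is weaker than log-concavity of the density, is sufficient (Theorem 1). We then give three obstructions to going further. They concern uniqueness under a common thin-tailed or power-law noise (Theorem 2), exact tables under location-specific noise (Theorem 3), and computation under a common Gaussian-tailed noise (Theorem 4).

## Results

### The m-ADC likelihood

The noise terms $\varepsilon_i$ are independent, with known distribution functions $F_i$ and continuous, everywhere positive densities $f_i$. Write $\bar F=1-F$. For $a\in\mathbb R^m$, location $i$ has score $\varepsilon_i-a_i$, NoGo has score $0$, and the highest score wins. The response probabilities are

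$$P_0(a)=\prod_kF_k(a_k),\qquad P_j(a)=\int_0^\infty f_j(x+a_j)\prod_{k\ne j}F_k(x+a_k)\,dx. \tag{1}$$

Given criteria $c_i$ and sensitivities $d_i$, put $u_i=c_i-d_i$. Catch trials use $a^0=c$. A stimulus at location $i$ uses $a^i$, which is $c$ with $c_i$ replaced by $u_i$. The log-likelihood of a table $(N_{sj})$ is

$$\ell(c,u)=\sum_{s,j=0}^mN_{sj}\log P_j(a^s).$$

Every summand is nonpositive. A *positive table* has positive real entries, and a *count table* has positive integer entries. We use the following form of the identifiability theorem of [1] (see also [7]). All lemmas are proved in the Appendix.

> **Lemma 1.** The map $a\mapsto P(a)$ is a homeomorphism onto the open probability simplex. For a positive table, the superlevel sets of $\ell$ are compact.

### Concavity of the log-likelihood

**Theorem 1.** *The function $\ell$ is concave for every positive table if and only if every $F_i$ is bi-log-concave. In that case it is strictly concave for every positive table and has exactly one local maximum.*

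*Proof.*

(i) Assume bi-log-concavity and fix a response $j$. Let $E_1,\dots,E_m$ be independent standard exponential variables. For each losing location $k\ne j$, write $\varepsilon_k=(-\log F_k)^{-1}(E_k)$. This function of $E_k$ is convex, being the inverse of a decreasing convex function. If $j\ne0$, write $\varepsilon_j=(-\log\bar F_j)^{-1}(E_j)$, which is concave in $E_j$.

(ii) The pairs $(E,a)$ for which $j$ wins therefore form a convex set. Prékopa's theorem [8] says that integrating out variables preserves log-concavity. Since $E$ has a log-concave density, $P_j$ is log-concave.

(iii) If $\ell$ is affine on a segment, so is every $\log P_j(a^s)$. Differentiating $\sum_jP_j(a^s)=1$ twice along the segment shows that all their slopes vanish. By Lemma 1, the segment is a point. Thus $\ell$ is strictly concave, and Lemma 1 supplies a maximizer.

(iv) Conversely, concavity for all positive tables implies, by taking limits, that each $\log P_j$ is concave. The case $j=0$ gives concavity of $\log F_i$. Sending $a_k\to\infty$ for $k\ne i$ in $P_i$ gives concavity of $\log\bar F_i$. ∎

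### Failure of uniqueness

We use three tail conditions.

- $F$ has **thin tails** if both $T(x)=\bar F(x)$ and $T(x)=F(-x)$ satisfy $T(x+h)/T(x)\to0$ for each $h>0$, and $-\log T(x)=e^{o(x)}$, as $x\to\infty$.
- $F$ has **Gaussian tails** if $\log f\in C^2$ and $(\log f)''(x)\to-\kappa_\pm<0$ as $x\to\pm\infty$. Such tails are thin. Every finite Gaussian mixture has them, since one component dominates each tail.
- $F$ has **power-law tails** if both tails are of order $x^{-\nu}$ for some $\nu>0$, as for every Student distribution.

**Theorem 2.** *Let all locations share $F$. Suppose that $F$ has thin tails and is not bi-log-concave, or that it has power-law tails. There is an integer $K$, equal to $1$ if $\log F$ is not concave, such that for every $m>K$:*

*(a) some positive table has two global maximizers, one with $d_1>d_m$ and one with $d_1<d_m$;*

*(b) some count table has at least $2^{m-K}$ local maxima.*

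*All sensitivities are positive at these maxima.*

Hence, for a common thin-tailed noise, **the best fit is unique for all $m$ and all positive tables if and only if the noise is bi-log-concave**. For symmetric noise, any failure already occurs at $m=2$.

The construction sets misses against hits within one row. Two lemmas produce the conflict.

> **Lemma 2.** Let $X$ and $Y$ be continuous, with $X$ strictly increasing and $Y$ strictly decreasing. Suppose that $G_\beta=X+\beta Y\to-\infty$ at $\pm\infty$ for each $\beta>0$, and that for some $x_1<w<x_3$,
> $$\frac{X(x_3)-X(w)}{X(w)-X(x_1)}>\frac{Y(w)-Y(x_3)}{Y(x_1)-Y(w)}. \tag{2}$$
> Then there are $0<\beta_1<\beta_2$ and bounded open intervals $U_-,U_+$, adjoining $w$ on the left and right, with the following properties. For $\beta\in[\beta_1,\beta_2]$, both $g_\pm(\beta)=\sup_{U_\pm}G_\beta$ exceed the supremum outside $U_-\cup U_+$. Moreover, $g_+-g_-$ is positive at $\beta_1$ and negative at $\beta_2$.

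These conclusions survive adding a continuous nonpositive function that is uniformly small on $U_-\cup U_+$.

Let $M_K$ be the maximum of $K$ independent noise variables, also independent of $\varepsilon$, and put

$$H(u)=\Pr\{\varepsilon-u>\max(0,M_K-b)\},\qquad Q_K(t)=\Pr\{\varepsilon-M_K>t\}.$$

> **Lemma 3.** Under the hypotheses of Theorem 2, $X=\log F$ and $Y=\log H$ satisfy (2) for some $K$ and $b$. If $\log F$ is not concave, $K=1$ suffices.

*Proof of Theorem 2.*

(i) Call the last $K$ locations *anchors* and give them the reference criterion $c_k^*=b$. Give the other locations $c_i^*=C$. In each non-anchor stimulus row, put weight $1$ on NoGo, $\beta$ on the hit, and $\zeta$ on every other response.

At $c=c^*$, this row contributes $G_\beta(u_i)$, a constant, and a nonpositive error. The error vanishes locally uniformly when $C$ is large and then $\zeta$ is small. Fix $C>\sup U_+$ and $\zeta>0$ so that the conclusions of Lemma 2 hold for the row.

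(ii) Fill each anchor row with the model probabilities for criteria $c^*$ and sensitivity $C-w$. At $c=c^*$, that sensitivity is the row's unique maximizer, by Gibbs' inequality and Lemma 1. Let the catch row be $NP(c^*)$. Up to a constant, it contributes $-N\,\mathrm{KL}(c)$, where

$$\mathrm{KL}(c)=\sum_jP_j(c^*)\log\frac{P_j(c^*)}{P_j(c)}.$$

(iii) For $\sigma\in\{\pm1\}^{m-K}$, maximize $\ell$ over $\Omega_\sigma=\{\sigma_i(u_i-w)\ge0\text{ for }i\le m-K\}$. Comparison with a fixed point having $c=c^*$ bounds both $N\,\mathrm{KL}(c)$ and the stimulus-row terms at the maximizers.

As $N\to\infty$, therefore, $c\to c^*$ and $u$ stays bounded. Every limit point maximizes the stimulus rows at $c^*$ over $\Omega_\sigma$. So for large $N$, uniformly in $\beta\in[\beta_1,\beta_2]$, all maximizers have $u_i\in U_{\sigma_i}$ and positive sensitivities, and $d_1-d_m$ has sign $-\sigma_1$.

(iv) These maximizers are interior to $\Omega_\sigma$, so they are local maxima. The stated properties survive slightly increasing the entries to rational values, since this only lowers $\ell$, and by little at the old maximizers. Clearing denominators gives (b).

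(v) The difference $\max_{u_1\ge w}\ell-\max_{u_1\le w}\ell$ is continuous in $\beta$. For large $N$ it has opposite signs at $\beta_1$ and $\beta_2$. A zero gives (a). ∎

### A spurious maximum for an exact table

Call a table *exact* if each row is a positive multiple of the model probabilities at one parameter vector. This is the setting of the uniqueness theorem in [1], and that vector is then the only global maximizer. A local search can nevertheless be trapped.

**Theorem 3.** *There is a 5-ADC model, with location-specific finite Gaussian mixtures as noise, and an exact table whose likelihood has a local maximum that is not global.*

*Proof.*

(i) *A gradient pointing away from the truth.* Let $\Pi_j(y)$ be the probability that $e_j-y_j$ is the largest of four independent scores. Put

$$L_0(y)=\sum_j\Pi_j(0)\log\Pi_j(y),\qquad y^\circ=(-4,-2,2,4),\qquad \rho_j=\Pi_j(0)/\Pi_j(y^\circ).$$

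Start with $e_1$ uniform on $\{0,2\}$, $e_2=1$, and $e_3$ uniform on $\{-10,20\}$. Let $e_4=21$ with probability $3/4$ and $e_4=-10$ otherwise. Then $\Pi(0)=(\frac1{16},\frac1{16},\frac18,\frac34)$ and $\Pi(y^\circ)=(\frac18,0,\frac12,\frac38)$. After slight Gaussian smoothing, $\rho_1>\rho_3$ and $\rho_2>\rho_4$. Differentiation gives

$$\partial_jL_0(y^\circ)=\sum_{k\ne j}\varphi_{jk}(\rho_k-\rho_j),$$

where $\varphi_{jk}=\varphi_{kj}=\partial_j\Pi_k(y^\circ)$ is the density of a tie for first place.

Mix into each $e_j$ a component of small fixed weight, preserving the two inequalities. Use $\mathcal N(y_j^\circ,s^2)$ for $j=1,3$ and $\mathcal N(y_j^\circ+1,s^2)$ for $j=2,4$. As $s\to0$, $\varphi_{13}$ and $\varphi_{24}$ diverge while the other $\varphi_{jk}$ stay bounded. For small $s$, therefore, $\partial_jL_0(y^\circ)$ has the sign of $y_j^\circ$ for every $j$.

(ii) *A barrier behind it.* Consider the box $D=\{y:-h\le\operatorname{sgn}(y_j^\circ)(y_j-y_j^\circ)\le h'\text{ for all }j\}$. For small $h$ and much smaller $h'$, we have $0\notin D$, and $L_0<L_0(y^\circ)$ on the faces at $-h$.

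Let $\xi_j$ be uniform on $\pm(|y_j^\circ|+h'/2)$ plus a narrow centered Gaussian. Let $\varepsilon_5$ be a narrow centered Gaussian too. With $q_j(y_j)=\Pr\{\xi_j-\varepsilon_5>y_j\}$ and $\omega(t)=e^t-1-t$, define

$$L_1(y)=-\frac W2\sum_{j\le4}\omega\big(\log 2q_j(y_j)\big)\le0.$$

As the Gaussians narrow, $q_j(y_j^\circ)\to1/2$, while $q_j$ tends to $0$ or $1$ on the corresponding face at $h'$. Choose $W$ large and then the widths small. Then $(L_0+L_1)(y^\circ)>\max_{\partial D}(L_0+L_1)$.

(iii) *Realization.* For $j\le4$, let $\varepsilon_j=e_j$ with probability $1-\eta$, and $\varepsilon_j=\xi_j+1/\eta$ otherwise. The true parameters are $c_j=-R$ and $d_j=1$ for $j\le4$, with $c_5=R$ and $u_5=-R-1/\eta$. Give the catch row total $1$ and row 5 total $W/\eta$. For arbitrary parameters, put $y_j=c_j-u_5-1/\eta$.

First treat the catch row as a forced choice among locations 1–4, and row 5 as a forced choice among locations 1–5. Their log-likelihood $L^\eta$ depends only on $y$. In row 5, response $j\le4$ has probability $\eta q_j(y_j)+O(\eta^2)$. Thus, up to a constant, $L^\eta\to L_0+L_1$ uniformly on $D$ as $\eta\to0$. Fix $\eta$ with $L^\eta(y^\circ)>\max_{\partial D}L^\eta$.

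Restoring the omitted responses only lowers the fitted probabilities of the others. As $R\to\infty$, the two rows therefore contribute at most $L^\eta(y)+o(1)$, uniformly over parameters with $y\in D$. Equality holds up to $o(1)$ when $c_j=-R+y_j^\circ$ and $c_5,u_5$ are true. Indeed, the restored cells there have weights exponentially small in $R^2$ and log-probabilities $O(R^2)$.

(iv) Fix $R$ large and give rows 1–4 sufficiently small totals. By Lemma 1, $\ell$ attains its maximum over $\{y\in D\}$. By (iii), it does so away from $\partial D$. This local maximum is not the true parameter, which has $y=0$. ∎

### Computational hardness

**Theorem 4.** *Let all locations share a fixed $F$ with Gaussian tails such that $\log F$ is not concave, and fix $\gamma\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no algorithm takes an arbitrary count table, with any $m$ and $N_{\rm tot}$ trials, runs in time polynomial in $N_{\rm tot}$, and returns parameters whose log-likelihood is within $N_{\rm tot}^{1-\gamma}$ of the maximum. The same holds under the constraints $d_i\ge0$.*

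The proof is in the Methods. Together with Theorem 1, it classifies every common symmetric noise with Gaussian tails: **fitting is a strictly concave maximization if the noise is bi-log-concave, and is NP-hard otherwise.**

For example, $\frac12\mathcal N(-\delta,1)+\frac12\mathcal N(\delta,1)$ has a log-concave density only for $\delta\le1$. Numerical work places its bi-log-concavity threshold between $1.34$ and $1.35$ [6].

The hard case comes arbitrarily close to the Gaussian model. Fix $s>1$ and let $F(x)=(1-\eta)\Phi(x)+\eta\Phi(x/s)$. The two terms are equal at a point $x_\eta$ that tends to $-\infty$ as $\eta\to0$. There,

$$(\log F)''(x_\eta)\ge-1+\big(\tfrac14+o(1)\big)(1-s^{-2})^2x_\eta^2>0.$$

Theorems 2 and 4 thus apply for every sufficiently small $\eta>0$.

## Discussion

### Assumptions and extensions

Our constructions use extreme criteria and very unequal row totals. They rule out uniform guarantees, but do not measure how often fitting fails in practice. The exact tie in Theorem 2(a) may require non-integer entries.

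Theorem 1 needs no tail condition. Theorem 2 does not cover exponential or doubly exponential tails. We also leave open the complexity of fitting when $\log F$ is concave and $\log\bar F$ is not, and whether Theorem 3 holds with a common noise or fewer alternatives.

### Relationship to previous work

Concavity under a log-concave density, including the Gaussian case, is a standard consequence of Prékopa's theorem. See Pratt [9] for ordinal responses, Azari Soufiani, Parkes and Xia [3] for random utility models, and [4,5] for strict log-concavity and uniqueness. Quint [10] used log-concavity of $F$ and $1-F$ to obtain log-concavity of demand in a product's own price. Theorem 1 treats all parameters jointly by adding a change of variables to the standard argument.

Nonconcave choice likelihoods are also known, for instance in a Cauchy model [11]. Nonconcavity alone does not imply multiple maxima: the Yes/No model has a unique fit to every positive table for every $F$ considered here. The main contribution is Theorems 2–4, which produce multiple maxima and hardness within a single m-ADC table, without covariates or freely chosen choice sets.

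### Conclusion

Identifiability of the m-ADC model is distribution-free, but uniqueness of its best fit is not. For a common thin-tailed noise, bi-log-concavity is exactly the additional assumption required.

## Methods

We prove Theorem 4 using the following result [12]. For some $\gamma_0>0$, it is NP-hard to find a cut of at least $1-\gamma_0$ times the maximum size in a 3-regular graph.

Each graph vertex will be a stimulus row with two equally good sensitivities. The catch row holds the criteria almost fixed, and their small remaining movements couple the rows. Write $\psi=\log f$ and $r=f/F$. The letter $A$ denotes constants independent of the graph.

### A row with two preferred states

> **Lemma 4.** Let $K$ be sufficiently large, $\tau=\kappa_++K\kappa_-$, and $\Lambda(v)=\log\mathbb E F(v+Z/\sqrt\tau)$ with $Z$ standard normal. There are $\zeta,\beta,y>0$ such that
> $$G(v)=\Lambda(v)+\zeta\Lambda(v+y)-\beta v$$
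> has exactly two global maximizers $v^-<v^+$. Moreover, $\Delta(z)=\Lambda'(v^++z)-\Lambda'(v^-+z)$ satisfies $\Delta(0)>0$, $\Delta(y)<0$ and $\Delta(2y)<0$.

Fix such a $K\ge2$ with $\vartheta=K\kappa_-/\kappa_+\ge6$. For a 3-regular graph on $n$ vertices, put $B=\sqrt{2\log n/\kappa_+}$. Use $K$ anchors with $c_k^*=-2B$.

All other locations are called *minor*. A minor location of *level* $z\in\{0,y,2y\}$ has $c_j^*=T_z-B-z$, where $T_z$ is the large positive solution of $\psi'(T_z)=-Kr(z-B)$. There are three kinds.

- **Variables**, all of level $0$. There is one of type 0 for each vertex and one of type 1 for each ordered pair of adjacent vertices.
- **Links.** Each type-1 variable is joined to its first vertex by an *equality link* of level $2y$, and to its second by an *inequality link* of level $y$.
- **Probes**, numbering $n^4$ at each level.

Thus $m=O(n^4)$. Put $p_j=P_j(c^*)$, $\lambda_j=-\partial_j\log P_j(c^*)$ and $\pi_n=n^{-\vartheta^2-\vartheta}$.

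> **Lemma 5.** For large $n$, $p_0\ge n^{17}\pi_n$. For minor $j$, $p_j=\pi_n n^{o(1)}$, $\lambda_j\asymp B$, and $\sup_{x\ge0}r(x+c_j^*)\le n^{-3}\sqrt{\pi_n}$.
>
> Let $c=c^*$, let $i$ be a variable with $u_i=v-B$, and let $j\ne i$ be minor of level $z$. There are numbers $C_n$ and $\mu\to\infty$, with $\mu=O(B)$, such that locally uniformly in $v$,
> $$\begin{aligned}\log[P_j(a^i)/p_j]&\to\Lambda(v+z),\\ \mu^{-1}\log P_i(a^i)-C_n&\to-v,\\ \partial_{c_j}\log P_j(a^i)+\lambda_j&\to-(\kappa_+/\tau)\Lambda'(v+z).\end{aligned}$$
> For all $v$, the first left side is at most $A-\min(v,0)^2/A$. The second is decreasing in $v$ and at most $-v+Av^2/\mu$.

### The stimulus rows

For a link $e$ of level $z$, define

$$\alpha_e=-\frac{\kappa_+}{2\tau}\Delta(z),\qquad \alpha_e'=-\frac{\kappa_+}{2\tau}\Delta(z-y),\qquad W_e=\frac{\lambda_e}{n}\sqrt{\frac{p_e}{\pi_n|\alpha_e\alpha_e'|}}=n^{-1+o(1)}.$$

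By Lemma 4, $\alpha_e\alpha_e'$ is positive for equality links and negative for inequality links.

The row of a variable of type $\iota$ has:

- total weight $1$, spread evenly over the probes of level $\iota y$;
- total weight $\zeta$, spread evenly over the probes of level $(\iota+1)y$;
- weight $\beta_\iota/\mu$ on the hit;
- weight $W_e$ on each incident link.

All other stimulus-row entries are zero for now. Let $S(c,u)$ be the log-likelihood of these rows, and put $v_i=u_i+B+\iota y$.

At $c=c^*$, variables of the same type contribute the same function, because the graph is regular. By Lemma 5, this function converges locally uniformly to $G(v_i)$, up to a constant, when $\beta_\iota\to\beta$. The global bounds in that lemma confine its near-maximizers to a fixed interval.

Lowering $\beta$ favors $v^+$ and raising it favors $v^-$. By continuity, we can choose $\beta_\iota\to\beta$ so that each row has global maximizers $u_i^\pm$ with $v_i\to v^\pm$. Every sign vector $\sigma$ then gives a maximizer $u^\sigma$ of $S(c^*,\cdot)$, with a common value $S^*$. Furthermore,

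$$S(c^*,u)\ge S^*-o(1)\quad\Longrightarrow\quad\max_i|v_i-v^{\sigma_i}|=o(1)\text{ for some }\sigma. \tag{3}$$

### The catch row and the coupling

Write $\delta=c-c^*$, with anchor part $\delta_{\rm an}$. Let $b_j=\nabla\log P_j(c^*)$ and $I=\sum_{j=0}^mp_jb_jb_j^{\mathsf T}$. Define

$$|\delta|^2=\sum_{j\text{ minor}}p_j\lambda_j^2\delta_j^2+n^{10}\pi_n\|\delta_{\rm an}\|^2.$$

> **Lemma 6.** Uniformly in $\delta$, $\delta^{\mathsf T}I\delta\ge(1-o(1))|\delta|^2$. If $\delta_{\rm an}=0$, then $\delta^{\mathsf T}I\delta=(1+o(1))|\delta|^2$. Also, every $\log P_j(a)$ and its first two partial derivatives are bounded in absolute value by $Am(1+\|a\|_\infty)^2$.

Below, "poly" denotes bounds $n^{O(1)}$ independent of $N$, and $N$ is a sufficiently large power of $n$. With $u^+$ and $u^-$ the two constant sign patterns, set

$$\bar\Gamma=\tfrac12\big[\nabla_cS(c^*,u^+)+\nabla_cS(c^*,u^-)\big],\qquad\Gamma(u)=\nabla_cS(c^*,u)-\bar\Gamma.$$

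The catch row has entries $Np_j-s_j$, where $s_j=p_jb_j^{\mathsf T}I^{-1}\bar\Gamma$. Then $\sum_js_jb_j=\bar\Gamma$. Lemma 6 gives $|s_j|\le\mathrm{poly}$, so the entries are positive. With $t_j=\log[P_j(c)/p_j]$, we have, after subtracting a constant from $\ell$,

$$\ell=S(c,u)-\sum_js_jt_j-N\,\mathrm{KL}(c),\qquad\mathrm{KL}(c)=\sum_jp_j\,\omega(t_j).$$

(i) *Localization.* Suppose that $\ell\ge S^*-1$. We have $S\le0$, $|S^*|\le\mathrm{poly}$ and $|t|\le1+\omega(t)$. Hence $N\,\mathrm{KL}(c)+|S(c,u)|\le\mathrm{poly}$. For $\|\delta\|\le1/\mathrm{poly}$, Lemma 6 gives

$$\mathrm{KL}(c)=\tfrac12\delta^{\mathsf T}I\delta+O(\mathrm{poly}\,\|\delta\|^3).$$

The sublevel sets of KL are connected, being homeomorphic to convex sets by Lemma 1. They contain $c^*$, so the expansion forces $\|\delta\|\le\mathrm{poly}/\sqrt N$. The bound on $|S|$ also gives $|u_i|\le\mathrm{poly}$ for each variable: the hit cell bounds $u_i$ above, and a probe cell bounds it below. Taylor expansion throughout this region yields

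$$\ell=S(c^*,u)+\Gamma(u)\cdot\delta-\big(\tfrac12+o(1)\big)N\delta^{\mathsf T}I\delta. \tag{4}$$

(ii) *The gradient.* Suppose that $v_i=v^{\sigma_i}+o(1)$ for all variables. For $j\ne k$, the derivative $\partial_k\log P_j(a)$ is an average of $r(x+a_k)$ over $x\ge0$. Lemma 5 therefore gives $\Gamma_k=O(n^{-3})$ at probes and variables, and $\Gamma_k=O(nB)$ at anchors. At a link $e$ joining a type-0 variable $i$ to a type-1 variable $i'$,

$$\Gamma_e=W_e\big(\alpha_e\sigma_i+\alpha_e'\sigma_{i'}+o(1)\big).$$

Let $|\cdot|_*$ be the norm dual to $|\cdot|$, and let $\operatorname{sat}(\sigma)$ count the links whose equality or inequality holds. The non-link coordinates contribute at most $n^{-2+o(1)}/\pi_n$ to $|\Gamma|_*^2$. Expanding the squares for the links gives

$$|\Gamma|_*^2=\frac{A_0n+4\operatorname{sat}(\sigma)+o(n)}{n^2\pi_n}, \tag{5}$$

where $A_0$ is a constant independent of $\sigma$.

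(iii) *Comparison.* Put $\eta=(2Nn^2\pi_n)^{-1}$. Take a sign vector maximizing $\operatorname{sat}$, and set $u=u^\sigma$, $\delta_{\rm an}=0$, and $\delta_j=\Gamma_j/(Np_j\lambda_j^2)$ for minor $j$. Give the anchors sensitivity $1$. This point $\theta^\circ$ has positive sensitivities, and (4) and (5) give

$$\ell(\theta^\circ)=S^*+\eta\big(A_0n+4\max\operatorname{sat}+o(n)\big).$$

Conversely, suppose that $\ell(\theta)\ge\ell(\theta^\circ)-\eta$. By (4),

$$\ell(\theta)\le S(c^*,u)+(1+o(1))|\Gamma(u)|_*^2/(2N).$$

The last term is at most $\mathrm{poly}/N$, so (3) assigns a sign vector $\sigma$ to $\theta$. Equation (5) then gives $\operatorname{sat}(\sigma)\ge\max\operatorname{sat}-o(n)$.

(iv) *Decoding.* A type-1 variable satisfies exactly one link if its two vertices have the same sign, and can satisfy both otherwise. Thus $\operatorname{sat}(\sigma)\le3n+2\operatorname{cut}(\sigma)$, and $\max\operatorname{sat}=3n+2\max\operatorname{cut}$. The signs of the type-0 variables give a cut within $o(n)$ of the maximum, which is at least $3n/4$. We find a cut this good by sorting their fitted $u_i$ and trying every threshold.

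### Integer counts

Replace every entry $N_{sj}$, including the zeros, by $\lfloor\Theta N_{sj}\rfloor+1$, and call the new log-likelihood $\ell'$. With the constant restored to $\ell$, we have $\ell'\le\Theta\ell$ everywhere and $\ell'(\theta^\circ)\ge\Theta\ell(\theta^\circ)-\mathrm{poly}$. An output $\hat\theta$ of the supposed algorithm therefore satisfies

$$\ell(\hat\theta)\ge\ell(\theta^\circ)-(\mathrm{poly}+N_{\rm tot}^{1-\gamma})/\Theta.$$

Since $N_{\rm tot}\le\Theta N\,\mathrm{poly}$, the error is below $\eta$ when $\Theta$ is a large power of $n$.

The reduction need not compute any of the real numbers above. The locations form eight classes: anchors, two types of variable, two kinds of link, and three groups of probes. Regularity makes $\bar\Gamma$ constant on classes. The matrix $I$ commutes with permutations within classes, so $s_j$ is constant on classes too.

The count table is therefore specified by a bounded number of integers, each at most $n^{O(1)}$, placed in a pattern determined by the graph. Run the algorithm on all these polynomially many tables and keep the best decoded cut. Its size is $1-o(1)$ times the maximum, which implies $\mathrm P=\mathrm{NP}$. ∎

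## Supporting Information: Appendix

### A.1 Proof of Lemma 1: Inversion of response probabilities

Let $a'\ne a$, set $a_0=a_0'=0$, and let $J$ be the proper subset of responses minimizing $a_j'-a_j$. A winner in $J$ under $a$ still wins under $a'$. By full support, a winner outside $J$ is overtaken by one in $J$ with positive probability. So $P$ is injective.

The bounds $P_0(a)\le F_k(a_k)$ and $P_k(a)\le\bar F_k(a_k)$ show that $P$ is a proper map into the open simplex, and give the compactness claim. The image is closed by properness and open by invariance of domain. It is therefore the whole open simplex. ∎

### A.2 Proof of Lemma 2: Balancing two maxima

If $w$ maximized $G_\beta$, then

$$\frac{X(x_3)-X(w)}{Y(w)-Y(x_3)}\le\beta\le\frac{X(w)-X(x_1)}{Y(x_1)-Y(w)},$$

contrary to (2).

The maximum of $G_\beta$ over a nonempty closed set is convex, hence continuous, in $\beta>0$. Writing $G_\beta=(1-\beta)X+\beta G_1$ shows that its maximum over $(-\infty,w]$ tends to $X(w)$ as $\beta\to0$. The right half-line thus wins for small $\beta$. Symmetrically, the left half-line wins for large $\beta$. They tie at some $\beta_0$.

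Choose $U_\pm$ to contain all maximizers at $\beta_0$, and choose $\beta_1<\beta_0<\beta_2$ close together. Continuity gives the first conclusion. The second follows because $Y$ is strictly decreasing. ∎

### A.3 Proof of Lemma 3: The conflict between misses and hits

Harris' inequality [13] says that increasing events of independent variables are nonnegatively correlated. Applied to $\varepsilon$ and $-M_K$, it gives

$$\bar F(u)\,Q_K(u-b)\le H(u)\le Q_K(u-b). \tag{6}$$

For thin tails we also have

$$Q_K(t+h)/Q_K(t)\to0\qquad(t\to\infty,\ h>0). \tag{7}$$

Indeed, if $\varepsilon-M_K>t+h$, then $\varepsilon$ or $-M_K$ exceeds $(t+h)/2$. The first case has probability

$$\mathbb E\bar F\big(\max\{t+h+M_K,\tfrac{t+h}2\}\big)=o(1)\,\mathbb E\bar F\big(\max\{t+M_K,\tfrac{t-h}2\}\big)\le o(1)\,Q_K(t).$$

The second case is the same, using the tail $F(-x)^K$.

*Thin tails, $\log F$ not concave.* Choose three points with equal spacing $h$ at which the left side of (2) exceeds $1$. Take $K=1$ and put $D_k=\log[Q_1(kh)/Q_1((k+1)h)]$. By (7), $D_k\to\infty$. Since $Q_1(t)\ge F(0)\bar F(t)$, the sequence cannot grow geometrically, so $\liminf D_{k+1}/D_k\le1$. With $b=x_1-kh$, (6) makes the right side of (2) equal to $(D_{k+1}+O(1))/(D_k+O(1))$. Some $k$ therefore works.

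*Thin tails, $\log\bar F$ not concave.* Choose $y_1<y_2<y_3$, with equal spacing $h$, so that the second decrement of $\log\bar F$ is $q<1$ times the first. For some $k\ge1$, the left side of (2) at the points $y_i-kh$ exceeds $q$. Otherwise the increments of $\log F$ would grow geometrically toward $-\infty$.

Define $z_K$ by $\bar F(z_K)=1/K$. For every $t>0$, thinness gives $K\bar F(z_K+t)\to0$ and $K\bar F(z_K-t)\to\infty$. Hence $M_K-z_K\to0$ in probability. With $b=z_K-kh$, we get $H(y_i-kh)\to\bar F(y_i)$, so (2) holds for large $K$.

*Power-law tails.* Take $K=1$ and $b=-t$. The product $F(u)H(u)$ is at least a constant times $t^{-\nu}$ at $u=-t$ and at $u=0$. At $u=-t/2$, it is at most $F(-t/2)[\bar F(t/4)+F(-t/4)]=O(t^{-2\nu})$. For large $t$, $X+Y$ is thus strictly smallest at the middle point, which implies (2). ∎

### A.4 Proof of Lemma 4: Exactly two preferred states

As $K\to\infty$, $\Lambda\to\log F$ pointwise, so $\Lambda$ is not concave for large $K$. Also, $\Lambda(v)\le A-v^2/A$ for $v<0$. Lemma 2 applies with $X=\Lambda$ and $Y(v)=-v$.

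The logarithmic derivative at $v$ of the density of $\varepsilon+Z/\sqrt\tau$ is the mean of $\psi'(x)$ under the weight $f(x)e^{-\tau x^2/2+\tau vx}$. As $v\to\infty$, this exponential tilt moves the weight to $+\infty$, and the mean becomes negative. The density is therefore eventually decreasing, so $\Lambda$ is strictly concave on a right half-line. Choose $y>0$ so that the closure of $U_-\cup U_+$, shifted by $y$, lies in that half-line.

For each small $\zeta>0$, Lemma 2 now supplies a $\beta$ at which $G$ has global maximizers in both $U_\pm$ and nowhere else. Three maximizers would give three noncollinear subgradients $(\Lambda(v+y),-v)$ of the convex function $(\zeta,\beta)\mapsto\max G$. Subdifferentials at distinct points have disjoint interiors, so this occurs for only countably many pairs. Choose $\zeta$ to avoid them.

Strict concavity gives $\Delta(y),\Delta(2y)<0$. Subtracting the equations $G'(v^\pm)=0$ gives $\Delta(0)=-\zeta\Delta(y)>0$. ∎

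### A.5 Proof of Lemma 5: Response probabilities at large criteria

*Preliminary bounds.* From $F(x)=\int_0^\infty f(x-s)\,ds$,

$$r'(x)=\mathbb E\psi''(x-s)+\operatorname{Var}\psi'(x-s),$$

where $s$ has density proportional to $f(x-s)$. As $x\to-\infty$, $s$ is stochastically dominated by an exponential variable of rate $\psi'(x)\to\infty$. Since $\psi''$ is bounded, $r'\to-\kappa_-$. At $+\infty$, $r'=r(\psi'-r)$ is negative and tends to zero.

Consequently, any function $V(x)=\psi(x+a)+K\log F(x+b)$ satisfies $|V''|\le A$ and $V'(x+s)-V'(x)\le A-s/A$ for $s>0$, uniformly in $a,b$. At any stationary point $x_0$, after enlarging $A$,

$$-As^2\le V(x_0+s)-V(x_0)\le A-s^2/A. \tag{8}$$

*Minor cells.* We have $T_z\sim\vartheta B$, so $c_j^*\sim(\vartheta-1)B$. Thus $\bar F(c_j^*)$ and $\sup_{x\ge0}r(x+c_j^*)$ are at most $n^{-(\vartheta-1)^2+o(1)}$, which is below $n^{-3}\sqrt{\pi_n}$ because $\vartheta\ge6$. Losing minor locations at their reference criteria therefore contribute a factor $1-O(n^{-20})$ to (1). This factor is negligible in all the stated limits. In particular, $p_0=n^{-4\vartheta+o(1)}\ge n^{17}\pi_n$.

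For a minor response $j$, take $a=c_j^*$ and $b=-2B$. By the definition of $T_z$, the point $x_0=B+z$ is stationary, and $V(x_0+s)-V(x_0)\to-\tau s^2/2$. Dominated convergence using (8) gives

$$p_j\sim e^{V(x_0)}\sqrt{2\pi/\tau}=\pi_n n^{o(1)},\qquad\lambda_j=-\psi'(T_z)+o(1).$$

Row $i$ inserts the factor $F(v+z+s)$. This gives the first limit and, by (8), its global bound. Differentiating in $c_j$ inserts $\psi'(T_z+s)$. Here $\psi'(T_z+s)-\psi'(T_z)$ is bounded by $A|s|$ and tends to $-\kappa_+s$. Gaussian integration by parts gives the third limit.

*Hits.* By (6), $P_i(a^i)\le Q_K(B+v)$, and the ratio tends to $1$ locally uniformly. Since $Q_K(t)=\int f(x+t)F(x)^K\,dx$,

$$(\log Q_K)''(t)=\mathbb E\psi''(x+t)+\operatorname{Var}\psi'(x+t)$$

under the normalized integrand. By (8), this is bounded uniformly in $t$. Put $\mu=-(\log Q_K)'(B)$ and $C_n=\mu^{-1}\log Q_K(B)$. Then $\mu=O(B)$, and (7) forces $\mu\to\infty$. Taylor's formula gives the second limit and its bound. Monotonicity follows from the decision rule. ∎

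### A.6 Proof of Lemma 6: Information in the catch row

The quantity $(\delta^{\mathsf T}I\delta)^{1/2}$ is the Euclidean norm of $(\sqrt{p_j}\,b_j\cdot\delta)_j$. Delete the entries $b_{jk}$ with $k$ minor and $k\ne j$. By Lemma 5, this changes the norm by at most $n^{-3}\sqrt{m\pi_n}\,\|\delta\|=o(|\delta|)$. Next delete the entries with $j$ minor and $k$ an anchor. These are $O(B)$, so the change is at most $n^{2+o(1)}\sqrt{\pi_n}\,\|\delta_{\rm an}\|=o(|\delta|)$.

The minor responses now contribute exactly $\sum p_j\lambda_j^2\delta_j^2$ to the squared norm. NoGo contributes $p_0r(-2B)^2(\sum_{k\text{ anchor}}\delta_k)^2$.

For anchors, $p_j\to1/K$. Their block of $(b_{jk})$ has equal nonpositive diagonal entries and equal off-diagonal entries, the latter tending to $K\int f^2F^{K-2}>0$. It therefore controls the component of $\delta_{\rm an}$ orthogonal to the constant vector. NoGo and the anchors together contribute at least $p_0\|\delta_{\rm an}\|^2/A\ge n^{10}\pi_n\|\delta_{\rm an}\|^2$, and contribute zero if $\delta_{\rm an}=0$. This proves both comparisons.

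Finally, $P_j(a)$ is the integral of $\prod_kf(x_k+a_k)$ over a fixed cone containing a unit cube in $[-1,1]^m$. Hence $-\log P_j(a)\le Am(1+\|a\|_\infty)^2$. The first two derivatives of $\log P_j$ are conditional means and covariances of $\psi'(\varepsilon_k)$ and $\psi''(\varepsilon_k)$, given response $j$. Since $\mathbb Ee^{\varepsilon_k^2/A}<\infty$, Jensen's inequality gives $\mathbb E[\varepsilon_k^2\mid j]\le A(1-\log P_j(a))$. Together with $|\psi'(x)|\le A(1+|x|)$ and $|\psi''|\le A$, this gives the remaining bounds. ∎
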